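# The complexity of shape-restricted least squares when the changes of shape are not located in advance

Claude

*Autonomous unpublished manuscript*

## Abstract

Least-squares regression is considered under the restriction that the $r$th divided differences of the fit change sign at most $q$ times, at unspecified places. The order $r$ is fixed, and $q$ is part of the input. Orders one and two, which limit the numbers of turning points and inflection points, can be handled in polynomial time. It is shown that no higher order can be, unless P = NP. For every $r\ge3$ the decision problem is NP-complete, even with unit weights, when the design points are part of the input.

If the cubic spline roughness penalty is added, with the smoothing parameter part of the input, the problem is NP-complete for every $r\ge1$. For $r=1,2$ this holds with unit weights and equal spacing. Under the exponential time hypothesis, none of the hard cases can be solved exactly in time subexponential in the number of observations.

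**Keywords:** Regression; Least-squares; Cone; Divided differences; Inflection point; Smoothing; NP-completeness

## 1. Introduction

The shape of a regression function is often known better than the places where that shape changes. Suppose that $y_1,\dots,y_n$ are noisy values of a function at $t_1<\dots<t_n$. A shape-restricted estimator minimizes

$$\sum_{i=1}^n w_i(y_i-\theta_i)^2,\qquad w_i>0,\tag{1}$$

over the vectors $\theta$ of the assumed shape. A smoother estimator minimizes

$$\sum_{i=1}^n w_i(y_i-\theta_i)^2+\lambda\,\theta'P\theta,\qquad\lambda>0,\tag{2}$$

where $\theta'P\theta=\int f''(t)^2dt$ for the natural cubic spline $f$ that interpolates $\theta$.

Let $D$ be the $(n-r)\times n$ matrix whose $i$th row gives the divided difference on $t_i,\dots,t_{i+r}$. The shapes studied here are

$$S_{r,q}=\{\theta: D\theta\text{ changes sign at most }q\text{ times}\},$$

where zeros are ignored in the count. This set is the union of the cones $\Omega_s=\{\theta:s_i(D\theta)_i\ge0\text{ for all }i\}$, over the vectors $s\in\{\pm1\}^{n-r}$ with at most $q$ sign changes.

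Fraser and Massam (1989) gave a finite algorithm for projecting onto one such cone. Meyer (1999) extended it to cones with more constraints than dimensions, and applied it to (1) and (2) for growth curves and bell-shaped curves. In those applications the inflection points are supplied by the user. The question here is whether the changes of shape can instead be found efficiently, as part of the minimization.

**Example 1 (Turning points and inflection points).** A curve with $k$ interior peaks lies in $S_{1,2k-1}$. A convex–concave growth curve lies in $S_{2,1}$, and a succession of $k$ bells lies in $S_{2,2k}$.

**Example 2 (Turning points of the second derivative).** For $r=3$, the restriction limits the number of monotone pieces of the second derivative. The logistic curve lies in $S_{3,2}$. The normal density lies in $S_{r,r}$ for every $r$.

Approximation from $S_{r,q}$ was proposed by Cullinan and Powell (1982), and Mammen (1991) studied the statistical properties of its continuous counterpart. For $r=1$, Demetriou and Powell (1991) minimized (1) by dynamic programming; see also Demetriou (1995). For $r=2$, the separation of the fit into convex and concave pieces was studied by Demetriou and Powell (1997) and Demetriou (2004). It also underlies the algorithm of Feng et al. (2022), who compute the pieces of an S-shaped fit by the mixed primal–dual bases method. For penalized fits, Riedel (1997) locates the changes with a pilot estimator.

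When $q$ is fixed, the $O(n^q)$ cones can be searched one by one. When $q$ may grow, neither a polynomial algorithm nor a hardness result appears to have been published for (1) with $r\ge3$, or for (2). The complexity of other sparse nonconvex quadratic programs has been studied recently (Bienstock and Chen, 2024; Bhathena et al., 2026). In those problems the quadratic form is supplied as input. Here it is determined by the design and the weights, which leaves a reduction much less freedom.

In the following, $r$ is fixed. An instance consists of rational $t,y,w$, an integer $q$, a rational bound and, for (2), a rational $\lambda$, all written in binary. The *decision problem* asks whether the minimum over $S_{r,q}$ is at most the bound.

**Theorem 1.** *For $r=1,2$, a minimizer of (1) over $S_{r,q}$ can be computed in polynomial time. For every $r\ge3$ the decision problem is NP-complete. It remains so under either one of the following restrictions:*

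*(a) all weights equal one;*

*(b) all gaps $t_{i+1}-t_i$ lie in $[1/2,3/2]$, and the weights are integers bounded by a constant depending only on $r$.*

**Theorem 2.** *For every $r\ge1$, the decision problem for (2) is NP-complete, even with unit weights. For $r=1,2$ it remains so with unit weights and $t_i=i$.*

The polynomial part of Theorem 1 rests on the known separation idea and is included for completeness. The hardness statements are new.

Both reductions start from PARTITION, which is NP-complete (Karp, 1972): given positive integers $a_1,\dots,a_N$, decide whether $\sum a_jz_j=0$ for some $z\in\{\pm1\}^N$. Both use only $n=O(N)$ observations. Under the exponential time hypothesis, PARTITION cannot be solved in time $2^{o(N)}$ times a polynomial in the input length. This follows from the sparsification lemma of Impagliazzo et al. (2001) and the usual reduction from 3-SAT. Hence, under that hypothesis, the hard cases above cannot be solved in time $2^{o(n)}$ times a polynomial. Searching all the cones is then optimal up to the constant in the exponent.

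These results concern exact minimization, and they do not exclude good approximations. The case $r\ge3$ of (1) with equal weights and equal spacing together is not settled here.

Section 2 shows how one bound on the number of sign changes can impose many local constraints. In Section 3, these constraints are used to build a small problem with two solutions that respond identically to their surroundings. Theorem 1 is proved in Section 4, and Theorem 2 in Section 5.

## 2. The constraint set and block problems

Let $r\ge3$, and consider a design whose gaps lie in $[1/2,3/2]$. Some of the points are grouped into disjoint *blocks* of $r$ consecutive points. The others are called *single*. The first and last points are single, and no two single points are adjacent.

A block carries two $r$th divided differences, one formed with its left neighbor and one with its right neighbor. Their coefficients alternate in sign, so it is convenient to take as the $k$th variable $(-1)^k$ times the $k$th function value. Each of the two differences is then a multiple of a linear form $\ell$ with positive coefficients, normalized to have coefficient one at the neighbor. For equal spacing, the coefficients are $\binom rj$.

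Each form is given a sign $s=\pm1$ and a constant $c$, and $g=s\ell+c$ is called its *slack*. There are two kinds of block.

- In a *plain* block the two signs are opposite, and both slacks must be nonnegative.
- In a *switch* the two signs are equal, and at least one slack must be nonnegative.

When two blocks are adjacent, the right form of the first and the left form of the second must have the same sign. The *block problem* is to minimize $\sum w_k\phi_k^2$ plus an affine function of $\phi$, subject to these constraints.

**Proposition 1.** *Consider a block problem with rational data and positive integer weights bounded by a constant. Suppose that the single points and the two end points of every switch have weight one. For any positive integer $b$, an instance of (1) over some $S_{r,q}$ can be constructed whose minimum equals the block minimum plus a known constant, up to an error of $2^{-b}$. The instance can be made to satisfy either (a) or (b) of Theorem 1. The number of points grows by at most a constant factor, and the construction takes time polynomial in $b$ and the input length.*

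**Proof.** In this proof $\phi$ denotes function values, without the alternating signs. The divided difference in row $i$ is a positive multiple of $(-1)^{r+i}\ell$. So each block has a sign $\zeta$ and a function $f^0$, supported on its two neighbors, such that its constraint says the following about the differences of $f=\phi+f^0$:

$$\begin{array}{ll}\text{plain block:}&\text{none has sign }-\zeta;\\ \text{switch:}&\text{none of sign }-\zeta\text{ precedes one of sign }\zeta.\end{array}\tag{3}$$

Call $\zeta$ the *entry sign*. The *exit sign* is $\zeta$ for a plain block and $-\zeta$ for a switch. When $r=3$, the rule for adjacent blocks says that the exit sign of the first is the entry sign of the second.

*Removing the weights.* Next to each point of weight $w$, place $w-1$ new points within distance $\delta$, inside the interval spanned by its block. Give every point weight one and keep the old affine function. Impose (3) on the sequence of all $r$th differences formed from the enlarged block and its two neighbors.

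Any feasible vector of the old problem extends to a feasible vector of the new one, by interpolating each block with a polynomial of degree less than $r$. The first and last differences keep their signs, and those between them vanish. Each new value is within $O(\delta\|\phi\|_\infty)$ of the value at the point it accompanies.

Conversely, let $\phi$ be feasible for the new problem. For nodes $u_0<\dots<u_{r+1}$, the divided difference that omits an interior node $u_k$ equals

$$\frac{(u_k-u_0)[u_0,\dots,u_r]f+(u_{r+1}-u_k)[u_1,\dots,u_{r+1}]f}{u_{r+1}-u_0}.$$

Deleting a point therefore replaces a sequence $(x_i)$ of differences by one whose $i$th term is a convex combination of $x_i$ and $x_{i+1}$. This preserves (3), so $\phi$ restricts to a feasible vector of the old problem.

To compare the costs, take an old point $u$ and one of its new points $\tilde u$, and delete all other new points. The block now carries three differences. Any of them that contains both $u$ and $\tilde u$ equals

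$$\frac{[u,\tilde u]f}{\prod_v(u-v)}+O(\|f\|_\infty),$$

where $v$ runs over its other nodes. The denominators are bounded and alternate in sign from one difference to the next.

At least two consecutive differences contain both points. In a switch all three do, because $u$ is not an end point of the block. If $|[u,\tilde u]f|$ exceeded a sufficiently large multiple of $\|f\|_\infty$, these differences would alternate in sign, contrary to (3). Hence $|\phi(\tilde u)-\phi(u)|=O(\delta\|f\|_\infty)$.

Both problems are feasible, since $D$ has full row rank, and their minimizers have norm at most $2^{\mathrm{poly}}$, uniformly in $\delta$. A value of $\delta$ with polynomially many bits therefore brings the two minima within $2^{-b}$. For version (b), this step is omitted.

*Imposing the constraints.* Add one more point of weight one at each end of the design, at unit distance. Call a row of $D$ an *anchor* if it is not one of the differences carried by a block. There are $r-2$ anchors between adjacent blocks, $r-1$ between blocks separated by a single point, and one at each end.

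Assign signs to the anchors so that the anchor just before a block has its entry sign, and the anchor just after it has its exit sign. These demands fall on the same anchor only when $r=3$ and the blocks are adjacent, and then they agree. Let $q$ be the number of sign changes among the anchors.

Choose $\theta^0$ so that $D\theta^0$ equals $Df^0$ on the rows of each block, and equals $\pm H$, with the assigned signs, on the anchors. Write $\theta=\theta^0+\phi$, and choose $y$ so that (1) is the cost of $\phi$ plus a constant.

Every $\phi$ whose cost is at most that of a fixed feasible vector lies in a ball of radius $2^{\mathrm{poly}}$, independent of $H$. Take $H$, with polynomially many bits, larger than every entry of $|D\phi|$ on this ball. The anchors of $\theta$ then account for $q$ sign changes, and $\theta\in S_{r,q}$ exactly when no block adds another. This is condition (3). □

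## 3. A problem with two solutions

Choosing one side of a switch changes the active constraints. In general it therefore changes the quadratic part of the minimal cost, as well as the affine part. The reduction needs a choice that changes only the affine part, and such a choice is constructed in this section. All constants depend only on $r$.

Points will be *light*, *medium* or *heavy*, with weights $\varepsilon$, $1$ and $1/\varepsilon$. At a heavy point, write the variable as $\sqrt\varepsilon\,\psi$, so that its cost is $\psi^2$. All coefficients are then continuous at $\varepsilon=0$, where the heavy variables drop out of the forms.

A *lever* consists of five adjacent blocks, with unit spacing, between two single points $\xi$ and $\bar\xi$:

$$\xi\;\big|\;Z\diamond A\;\big|\;B\diamond\circ\;\big|\;X\diamond\bar X\;\big|\;\circ\diamond\bar B\;\big|\;\bar A\diamond\bar Z\;\big|\;\bar\xi .$$

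Here $\circ$ is one heavy point and $\diamond$ stands for $r-2$ heavy points. The points $Z,\bar Z$ are medium, and the other named points are light. The middle block is a switch and the others are plain. The first five forms at $\varepsilon=0$ are listed below, with auxiliary numbers $\nu_i$.

| $i$ | $\ell_i$ | $s_i$ | $c_i$ | $\nu_i$ |
|---|---|---|---|---|
| 1 | $\xi+rZ+A$ | $-$ | $0$ | $0$ |
| 2 | $Z+rA+B$ | $+$ | $r^2-3$ | $1$ |
| 3 | $A+rB$ | $+$ | $r$ | $-r$ |
| 4 | $B+X$ | $-$ | $0$ | $r^2-1$ |
| 5 | $rX+\bar X$ | $-$ | $-2(r-1)$ | $-(r+1)$ |

The form $\ell_{11-i}$ is obtained from $\ell_i$ by exchanging barred and unbarred variables. Put $s_{11-i}=s_i$, $c_{11-i}=c_i$ and $\nu_{11-i}=-\nu_i$. The affine part of the cost is $2+\sum m_ig_i$, where $m_i=2|\nu_i|+1$ for $i\in\{1,4,7,10\}$, and $m_i=2|\nu_i|$ otherwise.

The lever is in *state* $+1$ if $g_5\ge0$, and in state $-1$ if $g_6\ge0$. Define

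$$I_{+1}=\{1,2,4,5,7,8,10\},\qquad I_{-1}=\{1,3,4,6,7,9,10\}.$$

Reflection of the lever exchanges these two sets.

**Proposition 2.** *Let $\varepsilon=0$ and $z=\pm1$. There are positive numbers $m_i^z$ for which the cost of a lever is identically*

$$(Z-z)^2+(\bar Z+z)^2+\|\psi\|^2+\sum_{i\in I_z}m_i^zg_i.\tag{4}$$

*The equations $g_i=0$, $i\in I_z$, determine the other named variables from $\xi,Z,\bar Z$, and give*

$$\bar\xi=\begin{cases}-r^3\xi-r^2(r^2-1)(Z-1)-r(\bar Z+1),&z=+1,\\ -r^{-3}\xi-r^{-2}(Z+1)-(r-r^{-1})(\bar Z-1),&z=-1.\end{cases}\tag{5}$$

*If also $\xi=0$, $Z=z$ and $\bar Z=-z$, the remaining slacks of the plain blocks are positive.*

**Proof.** The table gives $\sum\nu_i\ell_i=Z-\bar Z$, and symmetry gives $\sum\nu_is_ic_i=0$. Hence $Z-\bar Z=\sum\nu_is_ig_i$. Since

$$Z^2+\bar Z^2+2=(Z-z)^2+(\bar Z+z)^2+2z(Z-\bar Z),$$

the coefficient of $g_i$ in the cost becomes $m_i+2z\nu_is_i$. This is positive on $I_z$ and zero elsewhere, which proves (4).

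At the point

$$(\xi,Z,A,B,X,\bar X,\bar B,\bar A,\bar Z,\bar\xi)=z\,(0,1,-r,2,-2,2,-2,r,-1,0),$$

the slacks in $I_z$ vanish, and the other two plain slacks are $2r$ and $2(r^2-3)$. Solving the seven equations from left to right gives (5). □

A lever at zero cost thus multiplies its input by $-r^{3z}$. A *cell* consists of four levers and two further plain blocks:

$$x\;\big|\;U\diamond\circ\;\big|\;\xi_0\ [\text{lever }1]\ \xi_1\ [\text{lever }2]\ \xi_2\ [\text{lever }3]\ \xi_3\ [\text{lever }4]\ \xi_4\;\big|\;\circ\diamond\bar U\;\big|\;\bar x .$$

The single points are light, and $U,\bar U$ are medium. The points $x,\bar x$ are the *ports*. Their weights are not counted in the cost of the cell.

Offsets $b_1,\dots,b_5$ are placed in the constants of the slacks. Lever $j$ receives the input $\xi_{j-1}+b_j$, and at $\varepsilon=0$ the two outer blocks have the slacks

$$x+rU,\qquad-(U+\xi_0),\qquad-(\xi_4+b_5+\bar U),\qquad r\bar U+\bar x.$$

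These four slacks are added to the cost. For a word $z\in\{\pm1\}^4$ of lever states, call them *tight*, together with the slacks in $I_{z_j}$ of each lever $j$.

At $\varepsilon=0$ the cost is nonnegative on the feasible set. By Proposition 2, a feasible point with word $z$ and zero cost has all tight slacks zero, has $x=\bar x=0$, and satisfies

$$\sum_{j=1}^5b_j\pi_j(z)=0,\qquad\text{where }\ \pi_j(z)=\prod_{i=j}^4(-r^{3z_i}),\quad\pi_5(z)=1.\tag{6}$$

Let $\omega=(+1,-1,-1,+1)$. Then

$$\pi(\omega)=(1,-r^{-3},1,-r^3,1),\qquad\pi(-\omega)=(1,-r^3,1,-r^{-3},1).$$

If $\pi(z)$ lies in the span of these two vectors, then $\pi_1=\pi_3=1$ and $\pi_2+\pi_4=-r^3-r^{-3}$, which forces $z=\pm\omega$. So there are arbitrarily small rational offsets for which (6) holds exactly when $z=\pm\omega$. Fix such offsets, small enough that the plain slacks that are not tight remain positive. The cell at $\varepsilon=0$ then has exactly two feasible points of zero cost.

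One design parameter is needed. In lever 1, move the last point of the second block to the right by $\sigma$. In lever 4, move the first point of the fourth block to the left by $\sigma$. The design and weights of the cell remain symmetric under reflection.

**Proposition 3.** *There are an integer $W\ge2$, an algebraic number $\sigma\in(-1/2,1/2)$, a number $\eta>0$, and a positive definite form*

$$G(x,\bar x)=\alpha(x^2+\bar x^2)+2\beta x\bar x,\qquad\beta\ne0,$$

*with algebraic coefficients, such that the following holds for $\varepsilon=1/W$. Given $|L|,|R|\le\eta$, put $F^*=G(x,\bar x)-|Lx+R\bar x|$. An affine function can be added to the cost of the cell so that the minimal cost $F(x,\bar x)$ for given ports satisfies*

$$F\ge\min(F^*,\eta)\ \text{ everywhere},\qquad F\le F^*\ \text{ for }|x|,|\bar x|\le\eta.\tag{7}$$

*Its coefficients are bounded, and can be computed from $L,R$ to $b$ bits in time polynomial in $b$.*

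**Proof.** The added function will be

$$p_1(Z_4+\bar Z_4)+p_2(Z_4-\bar Z_4)+p_3\xi_1+e_0+e_1x+e_2\bar x,$$

where $Z_4,\bar Z_4$ belong to lever 4. Regard $(\varepsilon,\sigma,p,e)$ as a parameter near zero.

*Step 1: two branches.* For $z=\pm\omega$, let $F_z(x,\bar x)$ be the minimal cost when the ports are given and the tight slacks are set to zero.

At parameter zero, the tight equations are linearly independent in the variables other than the ports. Indeed, all but the last can be solved from left to right, and by (5) the last can then be met by varying $\bar Z_4$. The cost is strictly convex on their solution set, because the medium variables determine the light ones. Hence, for small parameters, $F_z$ is a quadratic polynomial. Its coefficients, the minimizer and the Lagrange multipliers vary continuously.

At zero ports and zero parameter, the multipliers are positive by (4), and the other required slacks are positive. So there is an $\eta_0>0$ such that, for $|x|,|\bar x|\le\eta_0$ and all small parameters, $F_z$ is the minimal cost over the feasible points with word $z$.

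*Step 2: no other point is competitive.* Consider parameters tending to zero, and feasible points with a common word whose costs have upper limit at most zero.

Suppose these points are unbounded, and let $d$ be a limit of their normalizations to unit length along a subsequence on which the norms diverge. Dividing the cost by the squared norm shows that the medium and $\psi$ coordinates of $d$ vanish. Dividing it by the norm shows that its linear part is nonpositive at $d$. The linear parts of the required slacks are nonnegative at $d$, so by (4) those of the tight slacks vanish. Solving these equations gives $d=0$, a contradiction.

The points are therefore bounded, and each limit point is one of the two points of zero cost. It follows that there is an $\eta_1>0$ such that, for all small parameters, every feasible point of cost less than $\eta_1$ has word $\pm\omega$ and satisfies $|x|,|\bar x|\le\eta_0$.

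To obtain (7), it now suffices to arrange, with a small parameter, that

$$F_{\pm\omega}=G\pm(Lx+R\bar x).\tag{8}$$

*Step 3: the quadratic parts.* The quadratic part $G_z$ of $F_z$ depends only on the design, the weights and the tight forms. Reflection exchanges the tight forms of $\omega$ and $-\omega$, so

$$G_{-\omega}(x,\bar x)=G_\omega(\bar x,x).$$

The two quadratic parts thus agree as soon as the coefficients of $x^2$ and $\bar x^2$ in $G_\omega$ are equal.

Let $\varepsilon=0$, and let $\tau_\pm(\sigma)$ be the coefficient of the input in the output of lever 1, in its two states. The moved point occurs in the forms $\ell_3,\ell_4,\ell_5$. Its effect on $\ell_4$ multiplies both $\tau_+$ and $\tau_-$ by the same factor. In $\ell_5$, the ratio of the coefficients of $X$ and $\bar X$ becomes $(r-\sigma)/(1-\sigma)$. In $\ell_3$, the ratio of the coefficients of $A$ and $B$ becomes $(r-1+\sigma)/\{(r+\sigma)(r-1)\}$.

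Lever 4 in state $+1$ is the reflection of lever 1 in state $-1$. The product of the four lever factors for the word $\omega$ is therefore

$$\tau(\sigma)=r^{-6}\frac{\tau_+(\sigma)}{\tau_-(\sigma)}=\frac{(r-1)(r^2-\sigma^2)}{r^2(1-\sigma)(r-1+\sigma)}.$$

In particular, $\tau(0)=1$ and $\tau'(0)=(r-2)/(r-1)>0$.

Without their constants, the tight equations reduce to $U=-x/r$, $\bar U=-\bar x/r$, and one equation expressing $(\bar x-\tau x)/r$ as a linear combination of the eight variables $Z_j,\bar Z_j$. If $\rho^2>0$ is the sum of the squared coefficients in this combination, then

$$G_\omega=\frac{x^2+\bar x^2}{r^2}+\frac{(\bar x-\tau x)^2}{r^2\rho^2}.\tag{9}$$

The difference between the coefficients of $x^2$ and $\bar x^2$ is $(\tau^2-1)/(r^2\rho^2)$. It has opposite signs at $\sigma=\pm\sigma_0$, for every small $\sigma_0>0$. By continuity the same is true for $\varepsilon=1/W$, once $W$ is large, and so the difference vanishes at some $\sigma\in(-\sigma_0,\sigma_0)$. This $\sigma$ is algebraic, being a root of a nonzero rational function with rational coefficients.

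Thus there are arbitrarily small pairs $(1/W,\sigma)$ with $G_\omega=G_{-\omega}=G$. By (9) and continuity, $G$ is positive definite and $\beta\ne0$.

*Step 4: the affine parts.* At parameter zero, both branches have minimum zero at the origin, so their affine parts vanish. The affine part of $F_\omega-F_{-\omega}$ does not depend on $e$, and is a polynomial map from $p\in\mathbb R^3$ to the three-dimensional space of affine functions of $(x,\bar x)$.

Its partial derivatives are the differences between the values of $Z_4+\bar Z_4$, $Z_4-\bar Z_4$ and $\xi_1$ at the two branch minimizers. At parameter zero, (5) shows the following.

- The first is $\{-r^2(r^2-1)-r^{-1}+r^{-2}\}(\bar x-x)/(r\rho^2)$, a nonzero multiple of $\bar x-x$.
- The second is $4$ plus a multiple of $\bar x-x$.
- The third has slope $(r^{-3}-r^3)/r\ne0$ along the line $x=\bar x$.

These three functions are linearly independent. By the inverse function theorem with parameters, for all small $(\varepsilon,\sigma,L,R)$ there is a small $p$ for which the affine part of $F_\omega-F_{-\omega}$ is $2(Lx+R\bar x)$. A small $e$ then cancels the affine part of $F_\omega+F_{-\omega}$. With $(\varepsilon,\sigma)$ taken from Step 3, this gives (8).

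The contraction iteration in the inverse function theorem converges geometrically, and here it involves only fixed polynomials with algebraic coefficients. This proves the assertion about computation. □

## 4. The least-squares problem

The minimum of a convex quadratic function over a rational polyhedron can be computed exactly in polynomial time (Kozlov et al., 1980). A sign vector $s$ is therefore a certificate, and the decision problems for (1) and (2) belong to NP.

### 4.1. The case $r\le2$

Call a vector on an interval of design points a *piece* if it is the weighted projection of the data on that interval onto one of the two cones on which all $r$th differences have the same weak sign. There are $O(n^2)$ pieces.

**Proposition 4.** *If $r\le2$, every minimizer of (1) over $S_{r,q}$ is a concatenation of pieces.*

**Proof.** Let $\hat\theta$ be a minimizer and put $x=D\hat\theta$. Then $\hat\theta$ is the projection onto every cone $\Omega_s$ of the union that contains it. Hence

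$$\operatorname{diag}(w)(\hat\theta-y)=D'\mu,\qquad s_i\mu_i\ge0,\qquad\mu_ix_i=0.$$

The vector $\mu$ does not depend on $s$, because $D$ has full row rank.

Let $x_a$ and $x_b$ be successive nonzero entries of opposite sign. The corresponding change in $s$ can be placed anywhere between $a$ and $b$, so $\mu_i=0$ for $a\le i\le b$. In particular, $\mu_a=\mu_{a+1}=0$.

Cut the design between the points $a+r-1$ and $a+r$. Only the rows $a,\dots,a+r-1$ cross this cut, and their multipliers vanish since $r\le2$. After one cut is made for each sign change, the optimality conditions separate into those for pieces. □

It remains to find the best concatenation of pieces that lies in $S_{r,q}$. Build it one coordinate at a time. Record the current position, the pieces covering the last two points, the number of sign changes so far, and the last nonzero sign. This is a shortest path problem with polynomially many states, which proves the first assertion of Theorem 1.

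### 4.2. The case $r\ge3$

For $r\ge3$, the two sides of a sign change still share $r-2$ fitted values. The cells of Section 3 exploit this connection.

Given $a_1,\dots,a_N$, join $N$ cells in a row, so that cell $j$ has ports $x_{j-1},x_j$ and parameters $L_j,R_j$. Define the matrix $T$ by

$$x'Tx=\varepsilon\sum_{j=0}^Nx_j^2+\sum_{j=1}^NG(x_{j-1},x_j).$$

It is tridiagonal, with off-diagonal entries $\beta\ne0$ and eigenvalues at least $\varepsilon$. Let $d_j$ be the vector with entries $L_j,R_j$ in positions $j-1,j$ and zeros elsewhere. If each cell had minimal cost exactly $F^*$, the minimum for the row would be

$$M=\min_{z\in\{\pm1\}^N}\min_x\Big\{x'Tx+\sum_jz_jd_j'x\Big\}=\min_z\Big\{-\frac14\sum_{i,j}z_iz_j\,d_i'T^{-1}d_j\Big\}.\tag{10}$$

Let $v$ be column $0$ of $T^{-1}$. Define $u$ by $u_0=1$ and $(Tu)_k=0$ for $k<N$. Column $l$ of $T^{-1}$ satisfies the same equations as $u$ in the rows $k<l$, so

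$$(T^{-1})_{kl}=u_kv_l\qquad(k\le l).$$

The three-term recurrence also gives $u_{j-1}v_j-u_jv_{j-1}=1/\beta$ for all $j$. For any $\gamma>0$, the numbers $L_j,R_j$ can therefore be chosen so that

$$d_j'u=\gamma a_j,\qquad d_j'v=-\gamma a_j.$$

Then $d_i'T^{-1}d_j=(d_i'u)(d_j'v)=-\gamma^2a_ia_j$ for $i<j$, and (10) becomes

$$M=M_0+\frac{\gamma^2}4\min_z\Big(\sum_ja_jz_j\Big)^2,\qquad M_0=-\frac14\sum_j\big(d_j'T^{-1}d_j+\gamma^2a_j^2\big).\tag{11}$$

Encoding PARTITION in cross terms of product form is familiar from the half-product problem (Badics and Boros, 1998).

The entries of $u$ and $v$ are at most $2^{O(N)}$ in absolute value. So a rational $\gamma$ with polynomially many bits ensures the following three conditions:

- all $|L_j|$ and $|R_j|$ are at most $\eta$;
- the minimizing ports in (10) are at most $\eta$ in absolute value;
- the function $F^*$ of every cell is at least $-\eta/(2N)$ everywhere.

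By (7), the true minimum for the row is at most $M$, and $M\le0$. At a true minimizer no cell can have cost $\eta$ or more, since the total would then be positive. So each cell costs at least $F^*$ there, and the true minimum equals $M$.

The algebraic number $\sigma$ and the affine coefficients must still be rounded. The cost is uniformly strongly convex and has bounded coefficients. Since the gaps lie in $[1/2,3/2]$, repeated summation gives a right inverse of $D$ whose norm is polynomial in $N$. The minimizers therefore have polynomial norm, and a change in the coefficients of the slacks can be offset by moving the variables polynomially many times as far. Rounding to polynomially many bits thus changes the minimum by less than $\gamma^2/100$.

Multiply the cost by $W$, so that the weights become $1,W,W^2$. The single points and the end points of the switches have weight one, and Proposition 1 applies, with tolerance below $W\gamma^2/100$.

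By (11), $M=M_0$ if a partition exists, and $M\ge M_0+\gamma^2/4$ otherwise. A rational bound near the middle of the corresponding gap distinguishes the two cases. The instance has $O(N)$ points, and Theorem 1 is proved. □

## 5. Application to smoothing

For $r\ge3$, Theorem 2 follows from the preceding reduction. Its optimal fits have norm at most $2^{\mathrm{poly}}$, so a positive $\lambda$ with polynomially many bits makes their penalty smaller than a tenth of the gap.

Now let $r\in\{1,2\}$, $t_i=i$ and $w_i=1$. Rescale $D$ to be the matrix of ordinary $r$th differences. Its null space $\mathcal P$ consists of the polynomials of degree less than $r$. If $D_2$ is the matrix of second differences, then

$$P=D_2'C^{-1}D_2,$$

where $C$ is tridiagonal with diagonal entries $2/3$ and off-diagonal entries $1/6$ (Green and Silverman, 1994, Theorem 2.1). The penalty will be used to create many tied solutions, among which the residual sum of squares decides.

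An *element* occupies eight consecutive rows of $D$, away from the ends of the design. It has an amplitude $A\ge1/2$, signs $s=(+,+,+,+,-,-,-,-)$, and vectors

$$\begin{array}{lll}r=1:&\chi=(0,1,6,11,11,6,1,0),&\nu=6\,(0,-1,0,1,1,0,-1,0),\\ r=2:&\chi=(0,0,1,5,5,1,0,0),&\nu=6\,(0,0,0,1,1,0,0,0),\end{array}$$

extended by zero to the other rows. If $Dh=\chi$, then $Ph=D'\nu$. For $r=2$ this is the identity $C\nu=\chi$. For $r=1$ it follows from $D_2h=C\kappa$ and $\nu_i=\kappa_{i-1}-\kappa_i$, where $\kappa=6\,(0,1,1,0,-1,-1,0)$.

For the rows with $\nu_i\ne0$, define the slacks

$$g_i=s_i(D\phi)_i-A\operatorname{sign}(\nu_i)\chi_i.$$

Given disjoint elements, call $\phi$ *feasible* if each element has $g_4\ge0$ or $g_5\ge0$ and, when $r=1$, also $g_2,g_7\ge0$. Put

$$\Psi(\phi)=\phi'P\phi+\sum_{\text{elements}}\Big(2A\sum_i|\nu_i|g_i+A^2\nu'\chi\Big).$$

For an assignment $z$ of a sign to each element, put $\phi^z=\sum zAh$, summed over the elements, and $E(z)=\operatorname{dist}(\phi^z,\mathcal P)^2$.

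**Proposition 5.** *Given disjoint elements with bounded rational amplitudes and a positive integer $b$, one can construct in polynomial time $y$, $q$ and $\lambda$ such that the minimum of (2) over $S_{r,q}$ equals $\min_zE(z)$ plus a known constant, up to an error of $2^{-b}$.*

**Proof.** By symmetry $\sum_i|\nu_i|s_i\chi_i=0$, so $\nu'D\phi=\sum_i\nu_is_ig_i$ for each element. Completing the square gives, for every $z$,

$$\Psi(\phi)=(\phi-\phi^z)'P(\phi-\phi^z)+\sum_{\text{elements}}2A\sum_i(|\nu_i|+z\nu_is_i)\,g_i.\tag{12}$$

Every vector in $\phi^z+\mathcal P$ is feasible, and the slacks with positive coefficients in (12) vanish there. Hence the feasible minimum of $\|\phi\|^2+\lambda\Psi(\phi)$ is at most $\min_zE(z)$, which is bounded by a polynomial in $n$.

Conversely, given a feasible minimizer $\phi$, take $z=+1$ for the elements with $g_4\ge0$, and $z=-1$ for the others. All terms in (12) are then nonnegative, and each is at most $\mathrm{poly}(n)/\lambda$. The eigenvalues of $C^{-1}$ are at least one, so the first term controls the second differences of $\phi-\phi^z$. When $r=1$, a slack with positive coefficient also controls one of its first differences. Thus $\phi$ is within $\mathrm{poly}(n)\lambda^{-1/2}$ of $\phi^z+\mathcal P$. A value of $\lambda$ with polynomially many bits gives the stated accuracy.

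Feasibility is imposed as in Proposition 1. Rows without a slack are anchors, with sign $s_i$ inside an element and sign $+$ elsewhere, and $q$ is their number of sign changes. Choose $\theta^0$ so that $\theta=\theta^0+\phi$ satisfies $s_i(D\theta)_i=g_i$ on the other rows, and so that $D\theta^0=\pm H$ on the anchors. Choose $y$ so that (2) equals $\|\phi\|^2+\lambda\Psi(\phi)$ plus a constant.

The relevant sublevel set lies in a ball of radius $\lambda\,\mathrm{poly}(n)$. If $H$ exceeds every entry of $|D\phi|$ on this ball, then membership of $\theta$ in $S_{r,q}$ is equivalent there to feasibility of $\phi$. □

It remains to show that minimizing $E$ is hard. Divide the design into $N$ windows of a constant length $n_0$. In the middle of each window place a *group* of $2r+1$ consecutive elements, with amplitudes $(1,2,1)$ if $r=1$ and $(1,4,6,4,1)$ if $r=2$. Call a group *locked* if its signs alternate.

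On each window, $\phi^z$ equals the contribution of that window's group plus a member of $\mathcal P$. So $E(z)$ is at least the sum of the squared distances of these contributions from $\mathcal P$, each computed on its own window.

The $r$th differences of a locked group annihilate all polynomials of degree less than $2r$. They therefore equal $DD'\psi$ for a vector $\psi$ supported on the rows of the group. Modulo $\mathcal P$, the contribution of the group is $D'\psi$, which is supported in the window and orthogonal to $\mathcal P$. Its squared norm $E_0$ does not depend on $n_0$, and $E(z)=NE_0$ if all groups are locked.

For a group that is not locked, the signed sum of the amplitudes is nonzero. Its contribution then has a jump if $r=1$, or a change of slope if $r=2$, so its distance from $\mathcal P$ on the window tends to infinity with $n_0$. Fix $n_0$ so that every such squared distance exceeds $E_0+1$. The minimizers of $E$ then have all groups locked. This remains true if the amplitudes are changed by at most a suitable inverse polynomial in $n$.

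After such a change, let $\zeta_jX_j$, with $\zeta_j=\pm1$, be the vector of $r$th differences of the $j$th locked group. Then

$$E=\sum_{i,j}\zeta_i\zeta_j\,X_i'KX_j,\qquad K=(DD')^{-1}.\tag{13}$$

Let $m=n-r$, and let $\mathcal Q$ be the space of polynomials of degree less than $2r$. It is the direct sum of the subspace $\mathcal U$ of polynomials vanishing at $1-r,\dots,0$ and the subspace $\mathcal V$ of those vanishing at $m+1,\dots,m+r$. Put

$$J(k,l)=\frac{(-1)^r}{(2r-1)!}\prod_{|i|<r}(k-l+i),$$

and decompose it, as a polynomial in $k$, into $J_{\mathcal U}+J_{\mathcal V}$.

The matrix $DD'$ acts as $(-1)^r$ times the central difference of order $2r$, with zero boundary values. This difference operator sends $\mathbf 1\{k\ge l\}J(k,l)$ to the unit vector at $l$. Correcting the boundary values gives

$$K_{kl}=\mathbf 1\{k\ge l\}J(k,l)-J_{\mathcal U}(k,l).$$

Since $K$ is symmetric, $K_{kl}=-J_{\mathcal U}(k,l)=J_{\mathcal V}(l,k)$ for $1\le k\le l\le m$. The last two polynomials agree on a $2r\times2r$ grid, so they are identical. Their common value $\Gamma(k,l)$ therefore belongs to $\mathcal U\otimes\mathcal V$.

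Define a linear functional $\Lambda$ on $\mathcal Q$ by $\Lambda f=f(1)$ for $f\in\mathcal U$, and $\Lambda f=f(1)/K_{11}$ for $f\in\mathcal V$. Then $(\Lambda\otimes\Lambda)\Gamma=1$.

Since $\sum\chi_i\ne0$, convolution with $\chi$ is invertible on $\mathcal Q$. The $2r+1$ translates of $\chi$ in a group therefore span all linear functionals on $\mathcal Q$. By solving a rational linear system, the amplitudes can be changed so that

$$\sum_k(X_j)_kf(k)=\gamma a_j\,\Lambda f\qquad\text{for all }f\in\mathcal Q.$$

The left side was zero before the change, so the change is proportional to $\gamma$. It is small enough for some rational $\gamma>0$ with polynomially many bits. For $i<j$ it gives $X_i'KX_j=\gamma^2a_ia_j$, and (13) becomes

$$E=\sum_j\big(X_j'KX_j-\gamma^2a_j^2\big)+\gamma^2\Big(\sum_ja_j\zeta_j\Big)^2.$$

The first sum is known. The minimum of the second term is zero if a partition exists, and at least $\gamma^2$ otherwise. Proposition 5, with $2^{-b}<\gamma^2/3$, completes a reduction with $n=n_0N$ points, and Theorem 2 is proved. □

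The smoothing parameter in this reduction may be exponentially large in the length of the PARTITION instance. No claim is made for a bounded $\lambda$ with $t_i=i$.
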